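# A Perturbed Algorithm with Hysteresis for Monotone Variational Inclusions

Claude

*Autonomous unpublished manuscript*

An explicit perturbed method is given for the inclusion $0\in T(u)-A(u)+\partial\varphi(g(u))$ in Hilbert space, when $T-A$ is merely monotone relative to $g$ and $g+\alpha(T-A)$ is strongly monotone and Lipschitz continuous. It converges strongly however slowly the approximations of $\varphi$ converge, provided the computational errors are summable and the perturbed problems have a sequence of solutions of finite length. With other parameters, finite length can be replaced by any prescribed bound on the oscillations of that sequence. Mere convergence of the sequence is shown to be insufficient for every deterministic method.

## 1. INTRODUCTION AND PRELIMINARIES

In [13], Hassouni and Moudafi coupled an iterative method with an approximation of the data for the following problem. Let $H$ be a real Hilbert space, let $T,A,g:H\to H$, and let $\varphi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Write $F=T-A$.

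Find $u\in H$ such that

$$0\in F(u)+\partial\varphi(g(u)).\tag{1.1}$$

Their method uses, at step $n$, only a proper convex lower semicontinuous approximation $\varphi_n$ of $\varphi$:

$$u_{n+1}=u_n-g(u_n)+J_\alpha^{\varphi_n}\big(g(u_n)-\alpha F(u_n)\big)+e_n.\tag{1.2}$$

Here $\alpha>0$, $J_\alpha^\varphi=(I+\alpha\partial\varphi)^{-1}$, and $e_n$ is a computational error. Their theorem asks nothing about the speed at which $\varphi_n$ approaches $\varphi$, but it requires the iteration to be a strict contraction. We ask whether this freedom can be kept for merely monotone problems, whose solutions may be neither unique nor stable.

We assume throughout:

**(H1)** $\langle F(u)-F(v),g(u)-g(v)\rangle\ge0$ for all $u,v\in H$.

**(H2)** $G:=g+\alpha F$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, with $\mu>0$.

**(H3)** $J_\alpha^{\varphi_n}(v)\to J_\alpha^\varphi(v)$ strongly for every $v\in H$, and $e_n\to0$.

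By (H2), $G$ is a bijection with a $\mu^{-1}$-Lipschitz inverse [18]. The first part of (H3) follows from Mosco convergence [2, Theorem 3.26]. Problem (1.1) with $\varphi_n$ in place of $\varphi$ is called the $n$th *perturbed problem*.

For $g=I$, (H1) and (H2) hold for every monotone Lipschitz $F$ and every $\alpha$. This covers monotone Lipschitz variational inequalities and complementarity problems, and convex minimization when $F=0$.

If $g$ is strongly monotone and $g,F$ are Lipschitz continuous, then (H2) holds for small $\alpha$.

The contraction condition of [13] implies that $I-g$ and $I-\alpha F$ have Lipschitz constants whose sum is some $s<1$. Then (H2) holds with $\mu=2-s$. Since $g-\alpha F$ is $s$-Lipschitz, polarization shows that the left side of (H1) is at least $\alpha^{-1}(1-s)\|u-v\|^2$.

Without contraction, two difficulties arise. The first is present with exact data: (1.2) contains the proximal point algorithm, which need not converge strongly [11]. The standard remedies are Halpern's anchoring [12] and Haugazeau's projections (see [6]). Under perturbation, their usual analyses need a solution common to the perturbed problems, or parameters adapted to the size of the perturbation.

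The second difficulty is the coupling between approximation and iteration. The closest earlier works are those of Attouch and Cominetti [3] and Cominetti [8]. They use a path of minimizers of finite length, together with conditions making the approximation sufficiently slow or sufficiently fast. Such speed conditions can be dropped for certain penalty schemes in finite-dimensional convex programming [9]. For monotone operators, the diagonal methods of [4] and the recent accelerated methods of [7] impose conditions on the penalty or regularization parameters. Some hypothesis is unavoidable, since ill-posed problems cannot in general be regularized without information on the error [5].

In Section 2 we show that a hypothesis on the path alone is enough. Our algorithm evaluates $T$, $A$, $g$ and one proximal mapping once per step. In its basic form it has a constant step and stores $O(\log n)$ vectors at step $n$. If the errors are summable and the perturbed problems have solutions forming a sequence of finite length, it converges strongly. Neither that sequence nor the size of the perturbation has to be known. Under strong monotonicity, the same algorithm needs only (H3), as in [13]. In Section 3 we determine exactly which families of oscillation bounds can replace finite length.

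The method adds to the iterate a family of clipped sums of past increments. These are the discrete stop operators of the Prandtl–Ishlinskii model of hysteresis, whose dissipation inequality is classical [15]. The underlying mechanism is Moreau's observation that an interior point forces finite length [16]. Dry friction at a single scale was used by Adly and Attouch [1] to obtain strong convergence to approximate critical points. Here all scales act together and the limit is an exact solution. To our knowledge, this use of hysteresis is new. Following an unknown path of finite length is also the subject of convex body chasing [17], where the guarantees depend on the dimension.

## 2. PERTURBED ITERATIVE ALGORITHM WITH HYSTERESIS

We first write (1.1) as an equation. Set

$$r(u)=g(u)-J_\alpha^\varphi\big(g(u)-\alpha F(u)\big),$$

and define $r_n$ in the same way from $\varphi_n$. Fix $c\ge0$ such that

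$$\alpha\langle F(u)-F(v),g(u)-g(v)\rangle\ge c\|G(u)-G(v)\|^2\qquad\text{for all }u,v.\tag{2.1}$$

By (H1), $c=0$ is always allowed. The following lemma is known; see [13, Lemma 2.1] and, for projections, He [14].

**LEMMA 2.1.** *The solutions of (1.1) are the zeros of $r$. Moreover,*

$$\langle r(u)-r(v),G(u)-G(v)\rangle\ge\|r(u)-r(v)\|^2+c\|G(u)-G(v)\|^2.\tag{2.2}$$

*In particular $\|r(u)-r(v)\|\le\|G(u)-G(v)\|$. The same holds for each $r_n$ and the corresponding perturbed problem.*

*Proof.* By definition of $J_\alpha^\varphi$, $r(u)=0$ means $-F(u)\in\partial\varphi(g(u))$. Let $\Delta$ denote the difference of the values at $u$ and $v$. Firm nonexpansiveness of $J_\alpha^\varphi$ gives $\langle\Delta g-\Delta r,\Delta r-\alpha\Delta F\rangle\ge0$. Expand and use (2.1). ∎

Put

$$\lambda=\mu/L^2,\qquad\theta=\sqrt{1-\mu^2/L^2},\qquad\beta=(1-\theta)/4.$$

Choose weights $\gamma_k>0$ for $k\ge0$, nondecreasing positive integers $K_n\to\infty$, and nonincreasing steps $\tau_n>0$, such that

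$$\frac{2^{-k}}{\gamma_k}\to0,\qquad\tau_n\sum_{k=0}^{K_n}\gamma_k\le\beta,\qquad\sum_n\tau_n=\infty,\qquad\sum_n\tau_n4^{-K_n}<\infty.\tag{2.3}$$

These conditions hold for the *basic parameters*

$$\gamma_k=(k+1)^{-2},\qquad K_n=\lceil\log_2(n+2)\rceil,\qquad\tau_n=\beta/2.$$

Let $P_0=I$. For $k\ge1$, let $P_k(y)=y/\max\{1,2^k\|y\|\}$ be the projection onto the ball with center $0$ and radius $2^{-k}$.

**ALGORITHM 2.1.** Take $u_0\in H$, $x_0=y_0^0=G(u_0)$, and $y_0^k=0$ for $k\ge1$. For $n\ge0$, compute

$$
\begin{aligned}
d_n&=J_\alpha^{\varphi_n}\big(g(u_n)-\alpha F(u_n)\big)-g(u_n)+e_n,\\
y_{n+1}^k&=P_k(y_n^k+\tau_n\gamma_kd_n)\qquad(0\le k\le K_n),\\
x_{n+1}&=y_{n+1}^0+\dots+y_{n+1}^{K_n},\\
u_{n+1}&=u_n+\lambda\big(x_{n+1}-G(u_n)\big),
\end{aligned}
$$

with $y_{n+1}^k=0$ for $k>K_n$.

The vector $d_n=-r_n(u_n)+e_n$ is the increment of (1.2). The last line is one step of Zarantonello's iteration [18] for the equation $G(u)=x_{n+1}$, so neither $g$ nor $G$ is inverted.

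The convergence proof rests on one definition and one estimate.

**DEFINITION 2.1.** For a sequence $v=(v_n)$ and $\varepsilon>0$, let $N(v;\varepsilon)$ be the supremum of the integers $l\ge0$ for which there are indices

$$n_1<m_1\le n_2<m_2\le\dots\le n_l<m_l$$

with $\|v_{m_i}-v_{n_i}\|>\varepsilon$ for every $i$. These pairs are called $\varepsilon$-*jumps*.

A sequence converges strongly if and only if $N(v;\varepsilon)<\infty$ for all $\varepsilon>0$. If it has finite length $\ell=\sum\|v_{n+1}-v_n\|$, then $N(v;\varepsilon)\le\ell/\varepsilon$. Repeating terms leaves $N$ unchanged, so a bound on $N$ imposes no rate of convergence.

Set $w_n=x_n-G(u_n)$. Define the clipped parts $q_n^k$ by

$$y_{n+1}^k=y_n^k+\gamma_k(\tau_nd_n-q_n^k)\qquad(0\le k\le K_n),\tag{2.4}$$

and put $q_n^k=0$ for $k>K_n$. Note that $q_n^0=0$. For a finitely supported sequence $\zeta=(\zeta^k)_{k\ge0}$ in $H$, let

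$$V_n(\zeta)=\sum_{k\ge0}\frac{\|y_n^k-\zeta^k\|^2}{\gamma_k}+\frac{\tau_n}{\beta}\|w_n\|^2.$$

**LEMMA 2.2.** *We have*

$$\|w_{n+1}\|\le\theta\|w_n\|+\|x_{n+1}-x_n\|.\tag{2.5}$$

*Further, let $v\in H$, suppose that $\zeta^k=0$ for $k>K_n$, and set*

$$\delta=\|r_n(v)\|+\|e_n\|,\qquad D=\|G(u_n)-G(v)\|,\qquad\eta=\Big\|G(v)-\sum_k\zeta^k\Big\|.$$

*Then*

$$
\begin{aligned}
V_{n+1}(\zeta)&+2\sum_{k\ge1}\big(2^{-k}-\|\zeta^k\|\big)\|q_n^k\|+\tau_n\Big(\tfrac12\|d_n\|^2+2\|w_n\|^2+2cD^2\Big)\\
&\le V_n(\zeta)+\tau_n\big(6\delta D+2\delta^2+2\eta^2\big).
\end{aligned}\tag{2.6}
$$

*Proof.* Let $b=x_{n+1}-G(u_n)$. Then $w_{n+1}=b-\big(G(u_n+\lambda b)-G(u_n)\big)$, and (H2) gives

$$\|w_{n+1}\|^2\le(1-2\lambda\mu+\lambda^2L^2)\|b\|^2=\theta^2\|b\|^2.$$

Since $b=w_n+x_{n+1}-x_n$, this proves (2.5).

Each $P_k$ is nonexpansive and fixes $y_n^k$, so $\|x_{n+1}-x_n\|\le\beta\|d_n\|$ by (2.3). Hence (2.5) and convexity of the square give

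$$\|w_{n+1}\|^2\le\theta\|w_n\|^2+(1-\theta)\|d_n\|^2/16.$$

As $\tau_{n+1}\le\tau_n$, we obtain

$$\frac{\tau_{n+1}}\beta\|w_{n+1}\|^2\le\frac{\tau_n}\beta\|w_n\|^2+\tau_n\Big(\tfrac14\|d_n\|^2-4\|w_n\|^2\Big).\tag{2.7}$$

For $1\le k\le K_n$, the vector $q_n^k$ is zero or an outer normal to the ball at $y_{n+1}^k$. Thus

$$\langle q_n^k,y_{n+1}^k-\zeta^k\rangle\ge(2^{-k}-\|\zeta^k\|)\|q_n^k\|.$$

Take squared norms in the identity

$$(y_{n+1}^k-\zeta^k)+\gamma_kq_n^k=(y_n^k-\zeta^k)+\gamma_k\tau_nd_n,$$

divide by $\gamma_k$, and sum over $0\le k\le K_n$. Since $\beta\le1/4$, this yields

$$
\begin{aligned}
\sum_k\frac{\|y_{n+1}^k-\zeta^k\|^2-\|y_n^k-\zeta^k\|^2}{\gamma_k}&+2\sum_{k\ge1}(2^{-k}-\|\zeta^k\|)\|q_n^k\|\\
&\le2\tau_n\Big\langle d_n,x_n-\sum_k\zeta^k\Big\rangle+\frac{\tau_n}4\|d_n\|^2.
\end{aligned}\tag{2.8}
$$

It remains to estimate the inner product. Let $a=r_n(u_n)-r_n(v)$. Then $\|a\|\le D$ and $\|d_n+a\|\le\delta$, so $\|d_n\|^2\le\|a\|^2+2\delta D+\delta^2$. By (2.2),

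$$\langle d_n,G(u_n)-G(v)\rangle\le-\|a\|^2-cD^2+\delta D\le-\|d_n\|^2-cD^2+3\delta D+\delta^2.$$

Also,

$$2\Big\langle d_n,w_n+G(v)-\sum_k\zeta^k\Big\rangle\le\|d_n\|^2+2\|w_n\|^2+2\eta^2.$$

Insert these two estimates in (2.8) and add (2.7). ∎

**THEOREM 2.1.** *Assume (H1)–(H3) and (2.3). Suppose there is a sequence $v=(v_n)$ in $H$ such that*

$$\sum_n\tau_n\big(\|r_n(v_n)\|+\|e_n\|\big)<\infty,\qquad\sum_{k\ge0}\frac{N(v;2^{-k-3}/L)}{4^k\gamma_k}<\infty.\tag{2.9}$$

*Then the sequence $(u_n)$ of Algorithm 2.1 converges strongly to a solution of (1.1), and*

$$\sum_n\tau_n\big(\|d_n\|^2+\|w_n\|^2\big)<\infty,\qquad Q:=\sum_n\sum_{k\ge1}2^{-k}\|q_n^k\|<\infty.\tag{2.10}$$

*Proof.* Put $z_n=G(v_n)$, $\delta_n=\|r_n(v_n)\|+\|e_n\|$ and $N_k=N(v;2^{-k-3}/L)$. All $N_k$ are finite, so $(v_n)$ converges. The mappings $r_n$ are $L$-Lipschitz and converge pointwise, so $(\delta_n)$ is bounded.

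*Step 1: decomposition of the path.* For each $k\ge0$, set $z_0^k=z_0$ and

$$z_n^k=\begin{cases}z_{n-1}^k&\text{if }\|z_n-z_{n-1}^k\|\le2^{-k-3},\\z_n&\text{otherwise.}\end{cases}$$

Then $\|z_n^k-z_n\|\le2^{-k-3}$, and $n\mapsto z_n^k$ changes value at most $N_k$ times. Define

$$\zeta_n^0=z_n^0,\qquad\zeta_n^k=z_n^k-z_n^{k-1}\quad(1\le k\le K_n),\qquad\zeta_n^k=0\quad(k>K_n).$$

We have

$$\|\zeta_n^k\|\le2^{-k-1}\quad(k\ge1),\qquad\Big\|z_n-\sum_k\zeta_n^k\Big\|\le2^{-K_n-3}.\tag{2.11}$$

For $k\ge1$, the sequence $n\mapsto\zeta_n^k$ changes at most $2N_k+1$ times. The sequence $\zeta_n^0$ is constant from some index $n_0$ on.

*Step 2: the energy is bounded.* Let $E_n=V_n(\zeta_n)$. For $k\ge1$, the $k$th terms of $V_{n+1}(\zeta_n)$ and $V_{n+1}(\zeta_{n+1})$ both lie in $[0,4^{1-k}/\gamma_k]$. Therefore, for $n\ge n_0$,

$$E_{n+1}\le V_{n+1}(\zeta_n)+a_n,$$

where $a_n\ge0$ and, by (2.3) and (2.9),

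$$\sum_{n\ge n_0}a_n\le\sum_{k\ge1}(2N_k+1)\frac{4^{1-k}}{\gamma_k}<\infty.$$

Next,

$$D_n:=\|G(u_n)-z_n\|\le\|w_n\|+\|y_n^0-\zeta_n^0\|+\sum_{k\ge1}\|y_n^k\|+\|\zeta_n^0-z_n\|\le\|w_n\|+\sqrt{\gamma_0E_n}+2.$$

Since $(\delta_n)$ is bounded, there is a constant $C$ such that

$$6\delta_nD_n+2\delta_n^2\le\|w_n\|^2+C\delta_n(1+E_n).$$

Apply (2.6) with $v=v_n$ and $\zeta=\zeta_n$, and use (2.11). For $n\ge n_0$ we get

$$
\begin{aligned}
E_{n+1}&+\sum_{k\ge1}2^{-k}\|q_n^k\|+\tau_n\Big(\tfrac12\|d_n\|^2+\|w_n\|^2\Big)\\
&\le(1+C\tau_n\delta_n)E_n+C\tau_n\delta_n+\tau_n4^{-K_n}+a_n.
\end{aligned}
$$

The sequences $\tau_n\delta_n$, $\tau_n4^{-K_n}$ and $a_n$ are summable. Hence $(E_n)$ is bounded, and summation over $n$ gives (2.10).

*Step 3: strong convergence.* Let $S_n=\sum_{i<n}\tau_id_i$ and fix $k\ge1$. If $K_n\ge k$ and $m>n$, then (2.4) gives

$$y_m^k-y_n^k=\gamma_k\Big(S_m-S_n-\sum_{i=n}^{m-1}q_i^k\Big).\tag{2.12}$$

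Since $y_m^k$ and $y_n^k$ have norm at most $2^{-k}$, it follows that

$$\|S_m-S_n\|\le\frac{2^{1-k}}{\gamma_k}+\sum_{i=n}^{m-1}\|q_i^k\|.\tag{2.13}$$

By (2.10), $\sum_i\|q_i^k\|<\infty$. Thus

$$\limsup_{n,m\to\infty}\|S_m-S_n\|\le2^{1-k}/\gamma_k.$$

The left side does not depend on $k$, and the right side tends to $0$ as $k\to\infty$. So $(S_n)$ converges strongly.

Identity (2.12), which also holds for $k=0$, now shows that every sequence $(y_n^k)_n$ converges. As $\|y_n^k\|\le2^{-k}$ for $k\ge1$, the sums $x_n$ converge to some $x$. By (2.5), $w_n\to0$. Therefore

$$u_n=G^{-1}(x_n-w_n)\to u:=G^{-1}(x).$$

Finally, (H3) and the uniform Lipschitz continuity of the $r_n$ give $d_n\to-r(u)$. Since $\sum\tau_n\|d_n\|^2<\infty$ and $\sum\tau_n=\infty$, we conclude that $r(u)=0$. ∎

**COROLLARY 2.1.** *Assume (H1)–(H3) and use the basic parameters. Suppose there is a sequence $v$ such that*

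$$\sum_n(\|r_n(v_n)\|+\|e_n\|)<\infty\quad\text{and}\quad N(v;\varepsilon)=O(\varepsilon^{-p})\text{ as }\varepsilon\to0,\text{ for some }p<2.$$

*This holds, in particular, if the errors are summable and the perturbed problems have solutions forming a sequence of finite length. Then $(u_n)$ converges strongly to a solution, $\sum\|r_n(u_n)\|^2<\infty$, and*

$$N\big((u_n);\varepsilon\big)=O\big(\varepsilon^{-2}\log^2(1/\varepsilon)\big).$$

*Proof.* Condition (2.9) holds because $\sum(k+1)^22^{(p-2)k}<\infty$. Theorem 2.1 gives the first two assertions.

For the third, fix $k\ge1$ and let $b_i=\sum_{j=1}^k\|q_i^j\|$, so that $\sum_ib_i\le2^kQ$. Let $m>n\ge2^k$; then $K_n\ge k$. Apply (2.12) to the components $0,\dots,k$, and estimate $S_m-S_n$ by (2.13). The remaining components contribute at most $2^{1-k}$. Since $\sum\gamma_j<2$, we obtain

$$\|x_m-x_n\|\le6(k+1)^22^{-k}+4\sum_{i=n}^{m-1}b_i.$$

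Take the least $k\ge1$ with $6(k+1)^22^{-k}\le\varepsilon/2$. Then $2^k=O(\varepsilon^{-1}\log^2(1/\varepsilon))$ and

$$N\big((x_n);\varepsilon\big)\le2^k+2^{k+3}Q/\varepsilon.$$

Now $\mu\|u_m-u_n\|\le\|x_m-x_n\|+\|w_m\|+\|w_n\|$. By (2.10), only $O(\varepsilon^{-2})$ indices satisfy $\|w_n\|>\mu\varepsilon/3$, and each is an endpoint of at most two jumps. Every other $\varepsilon$-jump of $(u_n)$ is a $(\mu\varepsilon/3)$-jump of $(x_n)$. ∎

Under strong monotonicity, and in particular under the contraction condition of [13], neither a path condition nor summability is needed.

**THEOREM 2.2.** *Assume (H1)–(H3), suppose that (2.1) holds with $c>0$, and use the basic parameters. Then (1.1) has a unique solution $u$, and $u_n\to u$ strongly. If $\varphi_n=\varphi$ and $e_n=0$ for all $n$, the convergence is geometric.*

*Proof.* By (2.2), the mapping $x\mapsto x-2r(G^{-1}x)$ is Lipschitz continuous with constant $\sqrt{1-4c}<1$. This gives existence and uniqueness of $u$.

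Set $z=G(u)$, $D_n=\|G(u_n)-z\|$ and $\delta_n=\|r_n(u)\|+\|e_n\|$. By (H3), $\delta_n\to0$. Let $Z_n$ be the set of all $\zeta$ such that $\sum\zeta^k=z$, $\|\zeta^k\|\le2^{-k}$ for $k\ge1$, and $\zeta^k=0$ for $k>K_n$. Put $W_n=\inf_{Z_n}V_n$.

Since $Z_n\subset Z_{n+1}$ and $6\delta_nD_n\le cD_n^2+9\delta_n^2/c$, inequality (2.6) gives

$$W_{n+1}\le W_n-\frac\beta2\big(2\|w_n\|^2+cD_n^2\big)+C\delta_n^2.$$

On the other hand,

$$\tfrac12\|x_n-z\|^2+\tfrac12\|w_n\|^2\le W_n\le\|x_n-z\|^2+\tfrac12\|w_n\|^2.$$

The lower bound follows from the Cauchy–Schwarz inequality and $\sum\gamma_k<2$. The upper bound follows by choosing $\zeta^k=y_n^k$ for $k\ge1$.

As $\|x_n-z\|\le D_n+\|w_n\|$, there is $\sigma\in(0,1)$ such that $W_{n+1}\le\sigma W_n+C\delta_n^2$. Hence $W_n\to0$, geometrically if all $\delta_n$ vanish. Finally, $\mu^2\|u_n-u\|^2\le D_n^2\le4W_n$. ∎

*Remark 2.1.* These proofs use only (H2), inequality (2.2), pointwise convergence of the $r_n$, and the stated conditions on errors and paths. So $\partial\varphi_n$ and $\partial\varphi$ may be replaced by maximal monotone operators whose resolvents converge pointwise. With $G=I$ and $r_n=(I-R_n)/2$, the results apply to the fixed point problem for the pointwise limit of any sequence of nonexpansive mappings $R_n$.

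For finite-dimensional semialgebraic data, the path condition is automatic. More generally, "definable" below refers to a fixed o-minimal expansion of the real field. We use two facts from [10, Chapters 3 and 6]: a definable family of nonempty sets has a definable selection, and a definable real function on $(0,1]$ is monotone near $0$.

**COROLLARY 2.2.** *Let $H=\mathbb R^m$. Let $F$, $g$ and the family $(t,x)\mapsto\varphi^t(x)$, $0<t\le1$, of proper convex lower semicontinuous functions be definable. Let $\varphi_n=\varphi^{t_n}$, where $(t_n)$ is any nonincreasing sequence tending to $0$. Assume (H1)–(H3) and $\sum\|e_n\|<\infty$, and use the basic parameters.*

*(i) If, for all small $t$, the problem associated with $\varphi^t$ has a solution in a fixed ball, then $(u_n)$ converges to a solution of (1.1).*

*(ii) Suppose instead that a closed ball $\Omega$ containing $G(u^*)$ is known, for some solution $u^*$ of (1.1). Then the same conclusion holds if $d_n$ is replaced by $-\tilde r_n(u_n)+e_n$, where*

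$$\tilde r_n=\tfrac12\big(G-P_\Omega\circ(G-2r_n)\big)$$

*and $P_\Omega$ is the projection onto $\Omega$. The perturbed problems need not have solutions.*

*Proof.* (i) Choose a bounded definable selection $v(t)$ of solutions. Its coordinates are monotone near $0$, so the sequence $v(t_n)$, completed arbitrarily for finitely many $n$, has finite length. Apply Corollary 2.1.

(ii) Inequality (2.2) with $c=0$ says exactly that $R_n=I-2r_n\circ G^{-1}$ is nonexpansive. Since $P_\Omega R_n$ is nonexpansive, $\tilde r_n$ also satisfies that inequality. By Brouwer's theorem, the modified residual associated with each $\varphi^t$ has a zero in the bounded set $G^{-1}(\Omega)$.

The argument of (i) and Remark 2.1 now give $u_n\to u$, where $x=G(u)$ satisfies $x=P_\Omega Rx$ with $R=I-2r\circ G^{-1}$. The point $z=G(u^*)\in\Omega$ is fixed by $R$, so

$$\|x-z\|^2\le\|Rx-z\|^2-\|Rx-x\|^2\le\|x-z\|^2-\|Rx-x\|^2.$$

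Thus $Rx=x$, that is, $r(u)=0$. ∎

## 3. SHARPNESS OF THE PATH CONDITION

Scheme (1.2) itself can fail under the hypotheses of Corollary 2.2(i), even after averaging.

**EXAMPLE 3.1.** Regard $H=\mathbb C^2$ as a real Hilbert space. Let $g=I$, $A=0$ and $T(a,b)=(ib,ia)$, a skew-adjoint operator. Let $\varphi_n$ be the indicator function of $\{(a,s_na):a\in\mathbb C\}$, where $s_n=1/(n+1)$, and let $e_n=0$. Every perturbed problem has the solution $0$.

Starting from $(1,0)$, scheme (1.2) produces $u_n=(a_n,s_{n-1}a_n)$ for $n\ge1$, with $a_1\ne0$ and

$$\frac{a_{n+1}}{a_n}=\frac{1+s_{n-1}s_n-i\alpha(s_{n-1}+s_n)}{1+s_n^2}=1-\frac{2i\alpha}n+O(n^{-2}).$$

Hence $a_n=(\kappa+o(1))\,n^{-2i\alpha}$ with $\kappa\ne0$. The arithmetic means of $(a_n)$ have the same form, with $\kappa/(1-2i\alpha)$ in place of $\kappa$. Neither sequence converges, for any $\alpha>0$.

We now ask how far finite length can be weakened for any method at all.

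**DEFINITION 3.1.** A *profile* is a nondecreasing unbounded sequence $M=(M_k)_{k\ge0}$ of positive integers. Let $\mathcal M$ be a nonempty family of profiles, and fix $F,g,\alpha$ satisfying (H1) and (H2).

(i) $\mathcal M$ is *dominated* if there is a profile $M^*$ such that each $M\in\mathcal M$ satisfies $M_k\le M_k^*$ for all large $k$.

(ii) A sequence $(\varphi_n)$ is *$\mathcal M$-admissible* if it satisfies the first part of (H3) for some $\varphi$, and the perturbed problems have solutions $v_n$ such that, for some $M\in\mathcal M$, $N(v;2^{-k})\le M_k$ for all large $k$.

(iii) A *deterministic method* assigns a sequence $(u_n)$ to each admissible $(\varphi_n)$, each $u_n$ being determined by finitely many terms of the data. That is, for each admissible sequence and each $n$ there is $m$ such that all admissible sequences with the same first $m$ terms give the same $u_n$.

Such a method may look ahead, and it may solve perturbed problems exactly.

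**THEOREM 3.1.** *(i) If $\mathcal M$ is dominated by $M^*$, there are parameters, depending only on $M^*$, $\mu$ and $L$, for which Algorithm 2.1 with summable errors converges strongly to a solution of (1.1) for all $\mathcal M$-admissible data.*

*(ii) If $\mathcal M$ is not dominated, then for $H=\mathbb R^2$, $g=I$ and $F=0$, no deterministic method converges to a solution for all $\mathcal M$-admissible data.*

*Proof.* (i) Take $\gamma_k=M^*_{2k}$ and $\Gamma_K=\sum_{k\le K}\gamma_k$. Let $K_n$ take each value $K=1,2,\dots$ for $\Gamma_K$ consecutive indices, and set $\tau_n=\beta/\Gamma_{K_n}$. The steps in each block add up to $\beta$, so (2.3) holds.

For admissible data we have $r_n(v_n)=0$ and, for large $k$,

$$N(v;2^{-k-3}/L)\le N(v;2^{-2k})\le\gamma_k.$$

Thus (2.9) holds, and Theorem 2.1 applies.

(ii) Suppose that such a method exists. Let $p_0=(0,0)$ and $p_1=(1,0)$, and consider the segments

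$$B=[p_0,p_1],\qquad B_{i,j}=[\,p_i,\ p_{1-i}+(0,2^{-j})\,]\qquad(i\in\{0,1\},\ j\ge1).$$

Then $B\cap B_{i,j}=\{p_i\}$. A *word* is a finite list of functions $s\operatorname{dist}(\cdot,X)$, where $s>0$ and $X$ is one of these segments. The problem associated with such a function has solution set $X$.

*Claim.* Given a word $\omega$ of length $|\omega|$ and a pair $(i,j)$, one can append a nonempty finite list of functions with $s\le2^{-j}$ and $X\in\{B,B_{i,j}\}$ so that the following holds. For some $n\ge|\omega|$, all admissible data beginning with the extended word give $\|u_n-p_i\|<1/4$.

To prove the claim, let $X_l$ alternate between $B$ and $B_{i,j}$ for $l=1,2,\dots$. We append successive nonempty blocks, the $l$th consisting of copies of $2^{-j-l}\operatorname{dist}(\cdot,X_l)$.

If the $l$th block were continued forever, the data would be eventually constant, and hence admissible. The method would then converge to a point of $X_l$. So there is $n_l\ge l$ with $\operatorname{dist}(u_{n_l},X_l)<1/l$. We end the block once this value $u_{n_l}$ is determined.

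The infinite sequence of blocks is also admissible. Indeed, its proximal mappings converge to the identity, and $p_i$ solves every problem after $\omega$. The method therefore converges on these data. By the choice of the $n_l$, its limit belongs to $B\cap B_{i,j}$, and so equals $p_i$. Choose $n\ge|\omega|$ with $\|u_n-p_i\|<1/4$, and truncate the data beyond $\omega$ at a place where $u_n$ is determined. This proves the claim.

Fix one such extension for each $(\omega,i,j)$. For a finite set $\Lambda=\{j_1<\dots<j_l\}$, let $\omega(\Lambda)$ be obtained from the empty word by successive extensions with $j=j_1,\dots,j_l$ and $i=0,1,0,1,\dots$. Define the profile

$$M_k^*=1+\max\big\{|\omega(\Lambda)|:\Lambda\subset\{1,\dots,k\}\big\}.$$

Since $\mathcal M$ is not dominated, there is $M\in\mathcal M$ for which $\Lambda=\{j\ge1:M_j>M_j^*\}$ is infinite. The words $\omega(\Lambda\cap[1,k])$ extend one another and define a sequence $(\varphi_n)$. Its coefficients $s$ tend to $0$, so its proximal mappings converge to that of $\varphi=0$.

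Let $v_n$ be the midpoint of the segment belonging to $\varphi_n$. In the part added with index $j$, it equals $(1/2,0)$ or $(1/2,2^{-j-1})$. Hence every $2^{-k}$-jump of $v$ starts within $\omega(\Lambda\cap[1,k])$. For large $k$, with $j=\max(\Lambda\cap[1,k])$, this gives

$$N(v;2^{-k})\le|\omega(\Lambda\cap[1,j])|\le M_j^*<M_j\le M_k.$$

The data are therefore admissible. But by the claim, $(u_n)$ comes within $1/4$ of each of $p_0$ and $p_1$ infinitely often. It does not converge, a contradiction. ∎

*Remark 3.1.* The family of all profiles is not dominated. So the existence of a convergent sequence of perturbed solutions is not enough for any deterministic method.

In the other direction, suppose that a family of problems indexed by $t\in(0,1]$ has a branch of solutions that is Hölder continuous with some exponent $a>0$. Along any nonincreasing sequence $(t_n)$, this branch satisfies $N(v;\varepsilon)=O(\varepsilon^{-1/a})$. Under (H1)–(H3) and with summable errors, the single choice $M_k^*=2^{k^2}$ then gives strong convergence for all such families, exponents and sequences $(t_n)$.
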